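\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Hbar}{\overline{H}}
\newcommand{\KL}[2]{D(#1\,\|\,#2)}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{List Recovery of Generic Reed-Solomon Codes\\ from Doubly Exponential Lists}
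\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brakensiek, Gopi and Makam proved that Reed-Solomon codes with algebraically independent evaluation points achieve list-decoding capacity. We study how many candidates $\ell$ per coordinate such an $[n,k]$-code can tolerate, and find that the answer is doubly exponential. In characteristic zero and at every rate $R$, the code is list recoverable from radius $1-R-\eps$ with output list size $\ell^{O(1/\eps^3)}$ for $4\le\ell\le 2^{\eps 2^{c\eps\sqrt n}}$. In every characteristic, for fixed $\eps>0$ and a fixed radius below $1$, the output list size is $O(\ell^{1+\eps})$ for $4\le\ell\le 2^{2^{c'n/k}}$. Conversely, at $\ell=2^{2^{O(n)}}$ the exponent exceeds any given constant when $k$ is large, and it approaches the trivial value $k$ when $k$ is fixed.

The case $k=2$ is a projection theorem. The slopes along which a planar set of $N$ points has a projection smaller than $N^{1-\eps}$ generate a field of transcendence degree $O(\eps^{-1}\log\log N)$, once $N$ is large in terms of $\eps\le1/4$. This is optimal up to an absolute constant.
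\end{abstract}

\tableofcontents
\newpage

\section{Introduction}

In list decoding, the receiver holds one symbol for each coordinate and looks for the codewords which match many of them. In list recovery, the receiver only holds a set of candidates for each coordinate.

\begin{definition}
A code of length $n$ is \emph{$(\rho,\ell,L)$-list recoverable} if, for all input lists $A_1,\dots,A_n$ of size at most $\ell$, at most $L$ codewords $c$ satisfy $c_i\in A_i$ for at least $(1-\rho)n$ coordinates $i$.
\end{definition}

A codeword of an MDS $[n,k]$-code of rate $R=k/n$ can be prescribed freely on any $k$ coordinates, and it is determined by them. So at radius $1-R$ the list size lies between $\ell^k$ and $\binom nk\ell^k$. We call $k$ the \emph{trivial exponent}. A family of codes achieves capacity if, at radius $1-R-\eps$, this exponent can be replaced by one which depends only on $\eps$.

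\subsection{List Recovery of Generic Reed-Solomon Codes}

\begin{definition}
Let $\K$ be a field, and let $\alpha_1,\dots,\alpha_n\in\K$ be algebraically independent over its prime field. For $1\le k\le n$, the \emph{generic $[n,k]$-Reed-Solomon code} consists of the words $(f(\alpha_1),\dots,f(\alpha_n))$, where the \emph{message} $f\in\K[z]$ has degree less than $k$.
\end{definition}

Brakensiek, Gopi and Makam~\cite{BGM} showed that these codes are optimal for $\ell=1$. Since $\K$ is infinite, one fixed code can be tested against input lists of every size.

\begin{question}
Up to which input list size $\ell$ does a generic Reed-Solomon code achieve capacity?
\end{question}

Our first result shows that $\ell$ can be doubly exponential in $\sqrt n$.

\begin{theorem}\label{thm:capacity}
There are absolute constants $c,C>0$ with the following property. Consider a generic $[n,k]$-Reed-Solomon code of rate $R$ in characteristic zero, and let $0<\eps\le1-R$. The code is $(1-R-\eps,\ \ell,\ \ell^{C/\eps^3})$-list recoverable whenever
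\[ 4\le \ell\le 2^{\eps 2^{c\eps\sqrt n}}. \]
\end{theorem}

At low rate, the exponent can be taken arbitrarily close to $1$, and the characteristic plays no role.

\begin{theorem}\label{thm:lowrate}
For all $\delta,\eps\in(0,1]$ there is $c=c(\delta,\eps)>0$ such that a generic $[n,k]$-Reed-Solomon code in any characteristic is $(1-\delta,\ \ell,\ (e\ell/\delta)^{1+\eps})$-list recoverable whenever $4\le\ell\le2^{2^{cn/k}}$.
\end{theorem}

Both theorems need a doubly exponential restriction on $\ell$, even when there are no errors.

\begin{theorem}\label{thm:lower}
Let $k\ge2$ and $M\ge12$ be integers, and suppose that $\log\ell\ge kM^{n+2}\log k$. For a generic $[n,k]$-Reed-Solomon code in any characteristic, some product of $n$ input lists of size $\ell$ contains $\lfloor\ell^{1/(1/k+6/M)}\rfloor$ codewords.
\end{theorem}

So for fixed $k\ge2$, the exponent rises from almost $1$ to almost $k$ within the range $\log\log\ell=\Theta(n)$.

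\begin{remark}
Theorems~\ref{thm:capacity} and~\ref{thm:lowrate} hold with high probability for random evaluation points in a sufficiently large finite field, whose characteristic must also be large in the case of Theorem~\ref{thm:capacity}. See Proposition~\ref{prop:finite}. The field size obtained there is exponential in the output list size. All of our results are combinatorial, and we give no decoding algorithm.
\end{remark}

\subsubsection{Previous Work}

Guo and Zhang~\cite{GZ} and Alrabiah, Guruswami and Li~\cite{AGL} showed that list-decoding capacity is already achieved by random Reed-Solomon codes over fields of quadratic and linear size. For list recovery, Guo, Li, Shangguan, Tamo and Wootters~\cite{GLSTW} obtained bounds at low rate from tree packings. Levi, Mosheiff and Shagrithaya~\cite{LMS} proved that random Reed-Solomon codes and random linear codes have the same thresholds for local properties, and this was refined in~\cite{GGSW}. Combined with the results of Brakensiek, Chen, Dhar and Zhang~\cite{BCDZ1,BCDZ2}, it gives list size $(\ell/(R+\eps))^{O(1+R/\eps)}$ at radius $1-R-\eps$, provided that $n$ is large in terms of the list sizes. At constant rate, an exponent $\Omega(R/\eps)$ is necessary for linear codes~\cite{LS}.

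Closest to our low-rate result is the work of Hair and Sahai~\cite{HS} on random linear codes of low rate, which builds nonzero determinants from spanning trees with disjoint sets of colors. In the related problem of reconstructing $N$ points of the plane from their projections, Matou\v sek, P\v r\'iv\v etiv\'y and \v Skovro\v n~\cite{MPS} showed that $O(\log N\log\log N)$ directions suffice. We know of no earlier theorem on Reed-Solomon codes which keeps the exponent bounded, or for fixed $k$ bounded away from $k$, when $\ell$ is superexponential in $n$.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|}
\hline
 & Radius & Input list size $\ell$ & Output list size\\ \hline
\cite{BGM} & $1-R-\eps$ & $1$ & $\lceil(1-R-\eps)/\eps\rceil$\\ \hline
\cite{LMS,BCDZ1,BCDZ2} & $1-R-\eps$ & fixed, $n$ large & $(\ell/(R+\eps))^{O(1+R/\eps)}$\\ \hline
Theorem~\ref{thm:capacity} (char.\ $0$) & $1-R-\eps$ & up to $2^{\eps2^{c\eps\sqrt n}}$ & $\ell^{O(1/\eps^3)}$\\ \hline
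Theorem~\ref{thm:lowrate} & $1-\delta$ & up to $2^{2^{c(\delta,\eps)n/k}}$ & $(e\ell/\delta)^{1+\eps}$\\ \hline
Theorem~\ref{thm:lower} & $0$ & from $2^{kM^{n+2}\log k}$ & at least $\ell^{\Omega(\min(k,M))}$\\ \hline
\end{tabular}
\caption{List recovery of generic Reed-Solomon codes.}
\end{table}

\subsection{Entropy Inequalities}

We deduce the list size bounds from two inequalities for Shannon entropy. For a finitely supported random message $X$, let
\[ \Hbar(X)=\frac1n\sum_{i=1}^nH\bigl(X(\alpha_i)\bigr) \]
be the average entropy of a symbol. The MDS property gives only $\Hbar(X)\ge H(X)/k$. We show that a typical symbol carries much more, unless $X$ takes doubly exponentially many values.

\begin{theorem}\label{thm:entropyA}
There is an absolute constant $C$ such that the following holds in characteristic zero. Let $0<\eps<1$ and $N\ge4$. Suppose that $k\le(1-\eps)n$ and $n\ge C\eps^{-2}\log^2(\eps^{-1}\log N)$. Then every random message $X$ with at most $N$ values satisfies
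\[ \Hbar(X)\ge(\eps/12)^3H(X). \]
\end{theorem}

\begin{theorem}\label{thm:entropyB}
There is an absolute constant $C$ such that the following holds in every characteristic. Let $0<\eps\le1/2$ and $N\ge4$. Suppose that $n\ge Ck\bigl(\eps^{-1}\log\log N+\eps^{-3}\log(1/\eps)\bigr)$. Then every random message $X$ with at most $N$ values satisfies
\[ \Hbar(X)\ge(1-\eps)H(X). \]
\end{theorem}

\subsection{Proof Overview}

\paragraph{Where the double logarithm comes from.}
Suppose that $\Hbar(X)<\gamma H(X)$. Among distributions on the support of $X$, take one which violates the inequality by the largest amount. Consider the random walk which picks a coordinate and resamples the message while keeping its symbol there. Extremality forces each step to shrink relative entropy by the factor $\gamma$. The walk starts with at most $\log N$ bits of information, so it forgets its starting point after $O(\log\log N)$ steps.

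\paragraph{Colliding the evaluation points.}
Hence a random cluster of $O(\log\log N)$ coordinates already connects almost all of the messages. Because the evaluation points are generic, we may let those of each cluster collide. In the limit, almost all messages take the same value at each collision point. With $2k$ clusters, almost all messages then coincide to first order. We compare this with the rate at which messages must separate at higher orders, and obtain Theorem~\ref{thm:entropyB}.

\paragraph{Counting realizations.}
At constant rate there are far fewer than $k$ clusters. We count instead the \emph{realizations} of the agreement pattern, which are the families of polynomials satisfying the same agreements. Shifting one evaluation point by a field automorphism disturbs only one coordinate. A Wronskian argument shows that, after $t$ coordinates are discarded, such shifts give $2^t$ linearly independent realizations.

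For an upper bound, we collapse each cluster to a tiny regular polygon in $\CC$, and the code degenerates to a direct sum of short codes. If a realization of a short code is large at one message, then a walk can be steered so that it stays large. By rapid mixing it is large on average. This bounds the dimension of the space of realizations by $n2^{O((\log\log N)^2)}$. Taking $t$ linear in $n$ gives Theorem~\ref{thm:entropyA}.

\subsection{Further Applications: Projections and Sums of Dilates}

A message with $k=2$ is a point of the plane, and its symbols are projections. For a set $P\subseteq\K^2$ of $N$ points, call $\lambda\in\K$ an \emph{$\eps$-exceptional slope} if $|\{a+\lambda b:(a,b)\in P\}|<N^{1-\eps}$. For $\eps<1/2$, the integer grid has polynomially many exceptional slopes, all of them rational. It turns out that exceptional slopes always satisfy many algebraic relations.

\begin{corollary}\label{cor:plane}
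Let $\K$ be any field, let $P\subseteq\K^2$ have $N\ge4$ points, and let $0<\eps\le1/2$. The $\eps$-exceptional slopes of $P$ generate a field of transcendence degree
\[ O\bigl(\eps^{-1}\log\log N+\eps^{-3}\log(1/\eps)\bigr) \]
over the prime field. If $\eps\le1/4$ and $N$ is large in terms of $\eps$, then for some set of $N$ points in $\R^2$ this degree is $\Omega(\eps^{-1}\log\log N)$.
\end{corollary}

For one transcendental real $\alpha$, the minimum of $|A+\alpha A|$ over sets $A\subseteq\R$ of a given size is $|A|\exp(\Theta(\sqrt{\log|A|}))$. The construction is due to Konyagin and {\L}aba~\cite{KL} and the matching bound to Conlon and Lim~\cite{CL}. Taking $P=A\times A$ above, we see that any $O_\eps(\log\log|A|)$ algebraically independent numbers, with a suitable implied constant, include an $\alpha$ with $|A+\alpha A|\ge|A|^{2-2\eps}$.

\subsection{Open Questions}

Our results leave three gaps at constant rate.

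\begin{question}
Can $\sqrt n$ be replaced by $n$ in Theorem~\ref{thm:capacity}? Can its exponent be lowered to $O(1/\eps)$? Does it hold in small characteristic?
\end{question}

\subsection*{Notation}
Logarithms are to base $2$, and $[n]=\{1,\dots,n\}$. We write $\KL\nu\mu$ for relative entropy. If $\nu$ is a distribution on messages, then $\nu_i$ is the distribution of the $i$th symbol.

\subsection*{Organization}
Section~\ref{sec:contract} introduces contracting distributions. Theorem~\ref{thm:entropyB} is proved in Section~\ref{sec:low}. Sections~\ref{sec:many} and~\ref{sec:few} contain the two bounds on realizations which prove Theorem~\ref{thm:entropyA}. We derive the list recovery theorems in Section~\ref{sec:lr}, and give the lower bounds in Section~\ref{sec:lower}.

\section{Contracting Distributions}\label{sec:contract}

Let $\F$ be the prime field of $\K$. In proving the entropy inequalities we may assume that $\K$ equals $\K_0=\F(\alpha_1,\dots,\alpha_n)$. Indeed, since $\K_0$ is infinite, some $\K_0$-linear map $\K\to\K_0$ is injective on the finitely many coefficients and symbols which occur. Applied to the coefficients of a message, this map commutes with evaluation at each $\alpha_i$, so it preserves all the entropies involved. We make this assumption in Sections~\ref{sec:contract}--\ref{sec:few}.

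\subsection{Extremal Counterexamples}

\begin{definition}
Let $\gamma>0$. A distribution $\mu$ on messages, with finite support $S$ and $|S|\ge2$, is \emph{$\gamma$-contracting} if every distribution $\nu$ on $S$ satisfies
\begin{equation}\label{eq:contract}
\frac1n\sum_{i=1}^n\KL{\nu_i}{\mu_i}\le\gamma\KL\nu\mu.
\end{equation}
\end{definition}

This is a strong data processing inequality in the sense of Ahlswede and G\'acs~\cite{AG}. We obtain it by optimizing an entropy functional, a strategy familiar from Brascamp-Lieb inequalities and from~\cite{GGMT}.

\begin{lemma}\label{lem:extremal}
If $\Hbar(X)<\gamma H(X)$, then some subset of the support of $X$ carries a $\gamma$-contracting distribution.
\end{lemma}

\begin{proof}
Let $\mu$ maximize $\Phi(\nu)=\gamma H(\nu)-\frac1n\sum_iH(\nu_i)$ among distributions on the support of $X$, and let $S$ be its support. The maximum is positive, so $|S|\ge2$. For $f\in S$ put
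\[ \phi(f)=\gamma\log\frac1{\mu(f)}-\frac1n\sum_i\log\frac1{\mu_i(f(\alpha_i))}. \]
Every distribution $\nu$ on $S$ satisfies
\begin{equation}\label{eq:phi}
\Phi(\nu)=\E_\nu\phi-\gamma\KL\nu\mu+\frac1n\sum_i\KL{\nu_i}{\mu_i}.
\end{equation}
Take $\nu=(1+s\psi)\mu$, where $\E_\mu\psi=0$ and $s$ is a small real number of either sign. The relative entropies are $O(s^2)$, so maximality gives $\E_\mu[\psi\phi]=0$. Hence $\phi$ is constant on $S$, with value $\Phi(\mu)$. Now (\ref{eq:phi}) and $\Phi(\nu)\le\Phi(\mu)$ give (\ref{eq:contract}).
\end{proof}

\subsection{Expansion and Mixing}

Fix a $\gamma$-contracting distribution $\mu$ with support $S$. The \emph{$i$-fiber} of $f\in S$ is $\{f'\in S:f'(\alpha_i)=f(\alpha_i)\}$. For any distribution $\nu$ on $S$ and any nonempty $Z\subseteq S$, data processing and the inequality $(1-a)\ln(1-a)\ge-a$ give
\begin{equation}\label{eq:event}
\KL\nu\mu\ge\nu(Z)\log\frac{\nu(Z)}{e\,\mu(Z)}.
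\end{equation}
If $Z$ is a union of $i$-fibers, then the same lower bound holds for $\KL{\nu_i}{\mu_i}$.

\begin{lemma}[Expansion]\label{lem:expand}
Let $Z,Z'\subseteq S$ and $\tau>0$. Suppose that each $f\in Z$ has its $i$-fiber inside $Z'$ for at least $\tau n$ coordinates $i$. Then $\mu(Z')\ge(\tau/e)\,\mu(Z)^{\gamma/\tau}$.
\end{lemma}

\begin{proof}
We may assume $Z\ne\emptyset$. Let $\nu$ be $\mu$ conditioned on $Z$. Let $a_i$ be the $\nu$-measure of the union of the $i$-fibers contained in $Z'$. The average $\bar a$ of the $a_i$ is at least $\tau$. By (\ref{eq:contract}), (\ref{eq:event}) and convexity,
\[ \gamma\log\frac1{\mu(Z)}\ge\frac1n\sum_ia_i\log\frac{a_i}{e\,\mu(Z')}\ge\bar a\log\frac{\bar a}{e\,\mu(Z')}. \]
So $\mu(Z')\ge(\bar a/e)\mu(Z)^{\gamma/\bar a}$, and the right side increases with $\bar a$.
\end{proof}

An \emph{$i$-step} from $f$ moves to a sample of $\mu$ conditioned on the $i$-fiber of $f$. It preserves $\mu$. For a sequence $\mathbf i=(i_1,\dots,i_m)$, let $\nu_{f,\mathbf i}$ be the distribution reached from $f$ by the corresponding $m$ steps, and put
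\[ \Delta(\mathbf i)=\E_{f\sim\mu}\KL{\nu_{f,\mathbf i}}\mu. \]
This is the mutual information between the two ends of the stationary walk.

\begin{lemma}[Mixing]\label{lem:mix}
Suppose that each $i_j$, given the earlier terms, is uniform on a set of at least $n/b$ coordinates. Then $\E\,\Delta(\mathbf i)\le(b\gamma)^m\log|S|$.
\end{lemma}

\begin{proof}
An $i$-step turns $\nu$ into a distribution whose relative entropy with respect to $\mu$ is $\KL{\nu_i}{\mu_i}$. By (\ref{eq:contract}), each random step multiplies the expected relative entropy by at most $b\gamma$. Its initial value is $\E_{f\sim\mu}\log(1/\mu(f))\le\log|S|$.
\end{proof}

\section{Low Rate: Proof of Theorem~\ref{thm:entropyB}}\label{sec:low}

Suppose that the theorem fails for $X$. By Lemma~\ref{lem:extremal} there is a $(1-\eps)$-contracting distribution $\mu$ whose support $S$ has at most $N$ elements. Put
\[ m=\lfloor n/(2k)\rfloor,\qquad c=\lceil4/\eps\rceil,\qquad p=(2^{-\eps m}\log N)^{1/2}. \]
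If $C$ is large enough, the hypothesis on $n$ gives $k\le\eps n/4$ and $\eps m>\log\log N+24\eps^{-2}\log(2m+4)$. Since $c+1\le5/\eps$, the second inequality implies
\begin{equation}\label{eq:p}
p^{-\eps/2}>4(2m+4)^{c+1}.
\end{equation}

\subsection{Clusters and a Valuation}

Partition $[n]$ uniformly at random into $2k$ \emph{clusters} whose sizes differ by at most one. Each size is between $m$ and $n/k$. A single cluster has the same distribution as the set obtained by drawing $m$ independent uniform coordinates and completing them at random to a set of the required size. By Lemma~\ref{lem:mix} with $b=1$, the minimum of $\Delta$ over sequences of length $m$ in that cluster has expectation at most $(1-\eps)^m\log N\le p^2$. So we can fix the partition, and a sequence $\mathbf i_J\in J^m$ for each cluster $J$, such that
\begin{equation}\label{eq:mixed}
\frac1{2k}\sum_J\Delta(\mathbf i_J)\le p^2.
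\end{equation}

Take independent variables $s$, $\theta_J$ and $\zeta_i$. The substitution
\[ \alpha_i=\theta_J+s\zeta_i\qquad(i\in J) \]
embeds $\K$ in $\F(\theta,\zeta,s)$, since the right sides are algebraically independent. Let $v$ be the order of vanishing at $s=0$. For a polynomial $h$, let $v(h)$ be the minimum of $v$ over its coefficients. If $v(h)\ge0$, its \emph{reduction} is obtained by setting $s=0$. Note that $v(h(\alpha_i))\ge v(h)$.

For $a\in\Z$, the relation $v(f-f')\ge a$ partitions $S$ into \emph{$a$-balls}. Let $1-q_a$ be the largest measure of an $a$-ball. The sequence $q_a$ is nondecreasing. It is zero for very negative $a$, and for large $a$ it equals $q_\infty=1-\max_f\mu(f)>0$. We bound its growth from both sides.

\subsection{The Growth of \texorpdfstring{$q_a$}{q(a)}}

\begin{claim}\label{cl:slow}
For every $a$, we have $q_{a+1}\le2\bigl((m+1)q_a+p\bigr)$.
\end{claim}

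\begin{proof}
Let $Q$ be an $a$-ball of largest measure, and fix $f_0\in Q$. For $f\in Q$, let $\bar f$ be the reduction of $s^{-a}(f-f_0)$. If $f,f'\in Q$ share an $i$-fiber for some $i\in J$, then $\bar f(\theta_J)=\bar f'(\theta_J)$.

Call a pair $(f,f')$ \emph{$J$-good} if $f,f'\in Q$ and $\bar f(\theta_J)=\bar f'(\theta_J)$. The stationary walk along $\mathbf i_J$ lies entirely in $Q$ with probability at least $1-(m+1)q_a$, and then its two ends form a $J$-good pair. By Pinsker's inequality, the law of the two ends is within total variation distance $\Delta(\mathbf i_J)^{1/2}$ of $\mu\times\mu$.

Now sample $f,f'$ independently from $\mu$. By (\ref{eq:mixed}) and concavity, the expected fraction of clusters for which the pair is not good is at most $(m+1)q_a+p$. So with probability at least $1-2((m+1)q_a+p)$, the pair is good for at least $k$ clusters. In that case $\bar f-\bar f'$ has $k$ roots and hence vanishes, so $f$ and $f'$ lie in the same $(a+1)$-ball. But two independent samples share an $(a+1)$-ball with probability at most $1-q_{a+1}$.
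\end{proof}

\begin{claim}\label{cl:fast}
For every $a$, we have $q_{a+c}\ge q_a^{1-\eps/2}/4$.
\end{claim}

\begin{proof}
We first show that a nonzero polynomial $h$ of degree less than $k$ satisfies $v(h(\alpha_i))\le v(h)+c$ for all but $\eps n/2$ coordinates. Scale $h$ so that $v(h)=0$, and let $d_J$ be the multiplicity of $\theta_J$ as a root of its reduction. Then $\sum_Jd_J<k$.

In the polynomial $h_J(y)=h(\theta_J+sy)$, the coefficient of $y^u$ has valuation at least $u$, with equality for $u=d_J$. So $v(h_J)\le d_J$, and the reduction of $s^{-v(h_J)}h_J$ is a nonzero polynomial of degree at most $d_J$. Therefore $v(h(\alpha_i))=v(h_J)\le d_J$ for all but $d_J$ of the $i\in J$. Fewer than $k/c$ clusters have $d_J>c$, and they contain at most $n/c$ coordinates. In total there are at most $n/c+k\le\eps n/2$ exceptions.

Let $Q'$ be an $(a+c)$-ball of largest measure, let $Q$ be the $a$-ball containing it, and fix $f_0\in Q'$. If $f\notin Q$, then $v(f(\alpha_i)-f_0(\alpha_i))<a+c$ for at least $(1-\eps/2)n$ coordinates. For each of them, the $i$-fiber of $f$ misses $Q'$. Apply Lemma~\ref{lem:expand} to $Z=S\setminus Q$ and $Z'=S\setminus Q'$ with $\tau=1-\eps/2$. The claim follows because $\mu(Z)\ge q_a$, $\tau/e>1/4$ and $(1-\eps)/\tau\le1-\eps/2$.
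\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entropyB}]
For large $a$, Claim~\ref{cl:fast} gives $q_\infty^{\eps/2}\ge1/4$, so $q_\infty>p$ by (\ref{eq:p}). Let $a$ be the least integer with $q_a\ge p$. Applying Claim~\ref{cl:slow} $c+1$ times, starting from $q_{a-1}<p$, gives $q_{a+c}\le(2m+4)^{c+1}p$. Claim~\ref{cl:fast} gives $q_{a+c}\ge p^{1-\eps/2}/4$. Together these contradict (\ref{eq:p}).
\end{proof}

\section{Contraction Implies Many Realizations}\label{sec:many}

In this section and the next, $\K=\Q(\alpha_1,\dots,\alpha_n)$.

\begin{definition}
Let $S$ be a finite set of messages and let $I\subseteq[n]$. An \emph{$I$-realization} of $S$ is a family $(F_f)_{f\in S}$ of polynomials in $\K[z]$ of degree less than $k$ such that, for all $i\in I$ and $f,f'\in S$,
\[ f(\alpha_i)=f'(\alpha_i)\quad\Longrightarrow\quad F_f(\alpha_i)=F_{f'}(\alpha_i). \]
\end{definition}

The $I$-realizations form a vector space over $\K$.

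\begin{proposition}\label{prop:many}
Let $S$ be the support of a $\gamma$-contracting distribution, and let $t\ge0$ be an integer with $\gamma n\le n-k+1-t$. Then $|S|>2^t$, and for some $I\subseteq[n]$ of size $n-t$ the space of $I$-realizations of $S$ has dimension at least $2^t$.
\end{proposition}

Let $\mu$ be the distribution, and fix $f_0\in S$. Choose a basis $g_1,\dots,g_r$ of $U=\operatorname{span}_\Q\{f-f_0:f\in S\}$ among the differences $f-f_0$. Thus $1\le r<|S|$. Let $r_i$ be the dimension over $\Q$ of $\{g(\alpha_i):g\in U\}$.

\subsection{From Entropy to Dimension}

\begin{lemma}\label{lem:trace}
We have $\sum_ir_i\le\gamma nr$.
\end{lemma}

\begin{proof}
Let $P_i$ be conditional expectation on the $i$-fibers, an orthogonal projection in the real space $L^2(\mu)$. Put $\nu=(1+s\psi)\mu$ in (\ref{eq:contract}) and compare the terms of order $s^2$. This gives $\sum_i\|P_i\psi\|^2\le\gamma n\|\psi\|^2$ whenever $\E_\mu\psi=0$.

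A $\Q$-linear map $\lambda:U\to\R$ defines a function $f\mapsto\lambda(f-f_0)$ on $S$, which is constant only if $\lambda=0$. Subtracting means, we obtain a real space $W$ of dimension $r$. The maps $\lambda$ which factor through evaluation at $\alpha_i$ give a subspace of dimension $r_i$ fixed by $P_i$. Let $\psi_1,\dots,\psi_r$ be an orthonormal basis of $W$. The sum $\sum_j\|P_i\psi_j\|^2$ does not depend on the basis, so it is at least $r_i$. Summing over $i$ proves the lemma.
\end{proof}

\subsection{A Wronskian in Many Variables}

For $i\in[n]$, let $\sigma_i$ be the automorphism of $\K(z)$ which adds $1$ to $\alpha_i$ and fixes the other variables. Let $\sigma_0$ add $1$ to all of $z,\alpha_1,\dots,\alpha_n$. These automorphisms commute and preserve the degree in $z$. Their common fixed field is $\Q$, because a rational function which is periodic in every variable is constant. For $\beta\in\Z_{\ge0}^{n+1}$, write $\sigma^\beta=\sigma_0^{\beta_0}\cdots\sigma_n^{\beta_n}$. For $g\in\K[z]$ and $i\in[n]$,
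\begin{equation}\label{eq:commute}
(\sigma^\beta g)(\alpha_i)=\sigma^\beta(g(\alpha_i))\qquad\text{if }\beta_i=0,
\end{equation}
since $\sigma^\beta$ then shifts $z$ and $\alpha_i$ by the same amount.

The next proof combines the Wronskian root count of Guruswami and Kopparty~\cite{GK} with a choice of rows modeled on the cone-closed bases of Forbes, Ghosh and Saxena~\cite{FGS}. For $A\subseteq[n]$, write $\sigma_A=\prod_{i\in A}\sigma_i$, and let $\mathbf g=(g_1,\dots,g_r)$.

\begin{lemma}\label{lem:wronskian}
If $\sum_ir_i\le(n-k+1-t)r$, then there is $T\subseteq[n]$ of size $t$ such that the $2^t$ vectors $\sigma_A\mathbf g$ with $A\subseteq T$ are linearly independent over $\K(z)$.
\end{lemma}

\begin{proof}
The vectors $\sigma^\beta\mathbf g$ span $\K(z)^r$. Indeed, each of $\sigma_0,\dots,\sigma_n$ maps their span into itself, hence onto itself, and so fixes its reduced row echelon basis. That basis is therefore rational. If the span were proper, a nonzero rational vector would be orthogonal to $\mathbf g$, contradicting the independence of the $g_j$.

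Fix a monomial order on $\Z_{\ge0}^{n+1}$. Let $B$ consist of those $\beta$ for which $\sigma^\beta\mathbf g$ is not in the span of the earlier vectors. Then $B$ indexes a basis, so $|B|=r$. Applying an automorphism to a linear relation shows that $\beta\notin B$ implies $\beta+\beta'\notin B$. Hence $B$ is closed under decreasing coordinates.

Consider the matrix with rows $\sigma^\beta\mathbf g$ for $\beta\in B$. Its determinant is a nonzero polynomial in $z$ of degree at most $(k-1)r$. Fix $i\in[n]$, let $b_i$ count the $\beta\in B$ with $\beta_i>0$, and substitute $z=\alpha_i$. The vector $\mathbf g(\alpha_i)$ satisfies $r-r_i$ independent rational linear equations. By (\ref{eq:commute}), so does every row with $\beta_i=0$. The rank is thus at most $r_i+b_i$, and the determinant vanishes at $\alpha_i$ to order at least $r-r_i-b_i$. Counting roots,
\[ \sum_i(r-r_i-b_i)\le(k-1)r. \]
With the hypothesis, this gives $\sum_ib_i\ge tr$. So some $\beta\in B$ is positive on a set $T\subseteq[n]$ of size $t$. The indicator vectors of all subsets of $T$ then lie in $B$.
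\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:many}]
By Lemma~\ref{lem:trace}, we may apply Lemma~\ref{lem:wronskian}. It gives a set $T$, and shows that $2^t\le r<|S|$. Let $I=[n]\setminus T$. By (\ref{eq:commute}), the family $(\sigma_A(f-f_0))_{f\in S}$ is an $I$-realization for every $A\subseteq T$. These families contain the vectors $\sigma_A\mathbf g$ in a common set of positions, so they are linearly independent.
\end{proof}

This already gives a good bound for singly exponential supports.

\begin{corollary}\label{cor:single}
In characteristic zero, a random message $X$ with at most $N$ values satisfies $\Hbar(X)\ge\bigl(1-\frac{k+\log N}n\bigr)H(X)$.
\end{corollary}

\begin{proof}
Let $t=\lceil\log N\rceil$ and $\gamma=(n-k+1-t)/n$. If $\Hbar(X)<\gamma H(X)$, then Lemma~\ref{lem:extremal} and Proposition~\ref{prop:many} give $N\ge|S|>2^t$, which is false.
\end{proof}

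\section{Contraction Implies Few Realizations: Proof of Theorem~\ref{thm:entropyA}}\label{sec:few}

We use the following parameters throughout this section:
\begin{gather*}
\delta=\eps/6,\qquad\kappa=\delta^3/2,\qquad\gamma=\kappa/4=(\eps/12)^3,\qquad t=\lfloor\delta n\rfloor,\\
m=\lceil\log(16\delta^{-4}\log N)\rceil,\qquad w=\lceil m/\delta\rceil,\qquad k_0=\lceil(1-3\delta)w\rceil.
\end{gather*}
If $C$ is large enough, the hypotheses of Theorem~\ref{thm:entropyA} give
\begin{equation}\label{eq:params}
k\le(1-6\delta)n\qquad\text{and}\qquad n\ge20m^2/\delta^2.
\end{equation}
In particular $m\le w\le2m/\delta\le\delta n$.

\begin{proposition}\label{prop:few}
Assume (\ref{eq:params}). Let $\mu$ be $\gamma$-contracting, with support $S$ of size at most $N$. For every $I\subseteq[n]$ of size $n-t$, the space of $I$-realizations of $S$ has dimension at most $6n(4^w/\kappa)^m$.
\end{proposition}

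\begin{proof}[Proof of Theorem~\ref{thm:entropyA}]
Suppose that $\Hbar(X)<\gamma H(X)$, and take the distribution given by Lemma~\ref{lem:extremal}. We have $\gamma n\le5\delta n\le n-k-t$. So Propositions~\ref{prop:many} and~\ref{prop:few} give $2^t\le6n(4^w/\kappa)^m$. Since $\log(1/\kappa)\le m\le w$,
\[ \delta n-1\le\log(6n)+3wm\le\log(6n)+6m^2/\delta\le\log(6n)+0.3\,\delta n. \]
This is false, because $m\ge4$ and (\ref{eq:params}) imply $\delta n\ge16\sqrt n$.
\end{proof}

The rest of the section proves Proposition~\ref{prop:few}.

\subsection{Pruning to a Well-mixing Core}

Choose $\lfloor|I|/w\rfloor$ disjoint \emph{clusters} of size $w$ in $I$, uniformly at random. They cover at least $(1-2\delta)n$ coordinates. For $f\in S$ and a cluster $J$, let $D(f,J)$ be the average of $\KL{\nu_{f,\mathbf i}}\mu$ over all sequences $\mathbf i$ of $m$ distinct elements of $J$. Such a sequence in a random cluster is a uniform sequence of distinct elements of $I$. Since $|I|-m\ge n/2$, Lemma~\ref{lem:mix} applies with $b=2$. So we can fix the clusters so that, for $f\sim\mu$ and a uniform cluster $J$, the mean of $D(f,J)$ is at most $(\kappa/2)^m\log N$. By Markov's inequality,
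\begin{equation}\label{eq:initial}
\Pr[D(f,J)>\kappa^m]\le2^{-m}\log N\le\delta^4/16.
\end{equation}

An \emph{incidence} is a pair $(f,i)$ with $f\in S$ and $i$ in some cluster. We measure sets of incidences by the product of $\mu$ and the uniform distribution. First declare $(f,i)$ \emph{dead} if $D(f,J)>\kappa^m$ for the cluster $J$ containing $i$. All other incidences are \emph{live}. Say that $J$ is live at $f$ if some $(f,i)$ with $i\in J$ is live. Then apply the following rules until nothing changes.
\begin{enumerate}
\item[(a)] If the messages $f$ with $(f,i)$ live make up less than a $\delta^2/2$ fraction of the measure of an $i$-fiber, kill $(f,i)$ for every $f$ in that fiber.
\item[(b)] If more than $\delta w$ incidences of $f$ in one cluster are dead, kill all incidences of $f$ in that cluster.
\item[(c)] If more than a $\delta$ fraction of the clusters are not live at $f$, kill all incidences of $f$.
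\end{enumerate}
From now on, ``live'' refers to the final state. Let $S'$ be the set of messages with a live incidence, and let $S_J$ be the set of messages at which $J$ is live.

\begin{claim}\label{cl:core}
We have $\mu(S\setminus S')\le\delta^2/8$.
\end{claim}

\begin{proof}
Call a dead incidence \emph{primary} if it was dead initially or was killed by (a). Let $x$ be the measure of the primary incidences and $y$ the measure of all dead ones. When (b) applies, more than a $\delta$ fraction of the incidences of $f$ in the cluster are primary. When (c) applies, more than a $\delta^2$ fraction of all incidences of $f$ are therefore primary. Hence $y\le x/\delta^2$.

Rule (a) applies to each fiber at most once. It kills at most a $\delta^2/2$ fraction of that fiber's incidences and leaves all of them dead. With (\ref{eq:initial}), this gives $x\le\delta^4/16+\delta^2y/2$. So $y\le\delta^2/8$, and clearly $\mu(S\setminus S')\le y$.
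\end{proof}

\begin{claim}\label{cl:inject}
An $I$-realization which vanishes on $S'$ is zero.
\end{claim}

\begin{proof}
Let $F$ be a nonzero $I$-realization, and let $Z=\{f:F_f\ne0\}$. For $f\in Z$, at least $|I|-k+1\ge\delta n$ coordinates $i\in I$ have $F_f(\alpha_i)\ne0$. For each of them, the $i$-fiber of $f$ lies in $Z$. Apply Lemma~\ref{lem:expand} with $Z'=Z$ and $\tau=\delta\ge2\gamma$. It gives $\mu(Z)\ge(\delta/e)^2>\delta^2/8$, so $Z$ meets $S'$.
\end{proof}

\subsection{Degeneration to Short Codes}

In each cluster $J$, label the complex $w$th roots of unity as $(\zeta_i)_{i\in J}$. Let $W_J$ be the space of families $(G_f)_{f\in S_J}$ of complex polynomials of degree less than $k_0$ such that $G_f(\zeta_i)=G_{f'}(\zeta_i)$ whenever $i\in J$, the messages $f,f'$ share an $i$-fiber, and both $(f,i)$ and $(f',i)$ are live.

\begin{lemma}\label{lem:degenerate}
The space of $I$-realizations has dimension at most $\sum_J\dim_\CC W_J$.
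\end{lemma}

\begin{proof}
For $f\in S'$, let $n_f$ be the number of clusters which are live at $f$. By rule (c),
\[ k_0n_f\ge(1-3\delta)(1-\delta)(1-2\delta)n\ge(1-6\delta)n\ge k. \]
Consider the linear system whose unknowns are polynomials $F_f$ of degree less than $k_0n_f$, for $f\in S'$. Its equations are $F_f(\alpha_i)=F_{f'}(\alpha_i)$, for all live $(f,i)$ and $(f',i)$ such that $f,f'$ share an $i$-fiber. By Claim~\ref{cl:inject}, the $I$-realizations embed in its solution space. The coefficients of the system lie in $\Z[\alpha_1,\dots,\alpha_n]$, so substituting complex numbers for the $\alpha_i$ cannot lower the dimension of the solution space.

Choose distinct $\theta_J\in\CC$, and substitute $\alpha_i=\theta_J+s\zeta_i$ for $i\in J$, where $s\ne0$. By the Chinese remainder theorem, the polynomials of degree less than $k_0n_f$ have a basis $h_{f,J,u}$, indexed by the clusters $J$ live at $f$ and by $0\le u<k_0$, with the following property. The polynomial $h_{f,J,u}$ is congruent to $(z-\theta_J)^u$ modulo $(z-\theta_J)^{k_0}$, and it is divisible by $(z-\theta_{J'})^{k_0}$ for every other $J'$ live at $f$. Write
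\[ F_f=\sum_{J,u}c_{f,J,u}\,s^{-u}h_{f,J,u}. \]
If $(f,i)$ is live and $i\in J$, then
\[ F_f(\theta_J+s\zeta_i)=\sum_{u<k_0}c_{f,J,u}\zeta_i^u+s\,\Lambda_{f,i}, \]
where $\Lambda_{f,i}$ is a linear form in the unknowns $c$ with coefficients in $\CC[s]$. In these unknowns, the matrix of the system is a polynomial in $s$. At $s=0$ its kernel is $\bigoplus_JW_J$. For small $s\ne0$ its rank is at least its rank at $s=0$, which proves the lemma.
\end{proof}

\subsection{Realizations of a Short Code}

\begin{lemma}\label{lem:lagrange}
Let $G$ be a complex polynomial of degree less than $k_0$, and let $u$ be the maximum of $|G|$ on the $w$th roots of unity. Then fewer than $k_0$ of these roots satisfy $|G|<2^{-w}u$.
\end{lemma}

\begin{proof}
Suppose that $Y$ is a set of $k_0$ such roots, so $u>0$. The distances from one $w$th root of unity to all the others have product $w$. So for $\zeta\in Y$ we have $\prod_{\zeta'\in Y\setminus\{\zeta\}}|\zeta-\zeta'|\ge w/2^{w-k_0}$. Each Lagrange basis polynomial for $Y$ is therefore at most $2^{w-1}/w$ in absolute value on the unit circle. Interpolation gives $u\le k_0(2^{w-1}/w)2^{-w}u\le u/2$, a contradiction.
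\end{proof}

\begin{lemma}\label{lem:short}
Every cluster satisfies $\dim_\CC W_J\le6w(4^w/\kappa)^m$.
\end{lemma}

\begin{proof}
Since $k_0\le w$, the formula $\|G\|^2=\sum_{f\in S_J}\mu(f)\sum_{i\in J}|G_f(\zeta_i)|^2$ defines a Hermitian norm on $W_J$. Fix $G\in W_J$, and put $u(f)=\max_{i\in J}|G_f(\zeta_i)|$ for $f\in S_J$.

Fix $f\in S_J$, and walk from $f$ along a uniform sequence of $m$ distinct elements of $J$. Call a step from $f'\in S_J$ to $f''$ \emph{successful} if $f''\in S_J$ and $u(f'')\ge2^{-w}u(f')$. Suppose that the walk is at $f'\in S_J$. Consider the unused coordinates $i\in J$ for which $(f',i)$ is live and $|G_{f'}(\zeta_i)|\ge2^{-w}u(f')$. By rule (b) and Lemma~\ref{lem:lagrange}, their number is at least
\[ (1-\delta)w-(k_0-1)-m\ge\delta w. \]
If the walk picks such an $i$, then by rule (a) it moves with probability at least $\delta^2/2$ to a message $f''$ with $(f'',i)$ live. In that case $G_{f''}(\zeta_i)=G_{f'}(\zeta_i)$, and the step is successful. So each step from $S_J$ succeeds with probability at least $\kappa$, whatever happened before.

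Let $\nu$ be the law of the endpoint, and let $Z=\{f'\in S_J:u(f')\ge2^{-wm}u(f)\}$. We have shown that $\nu(Z)\ge\kappa^m$. Since $J$ is live at $f$, convexity of relative entropy gives $\KL\nu\mu\le D(f,J)\le\kappa^m\le\nu(Z)$. By (\ref{eq:event}), $\mu(Z)\ge\nu(Z)/(2e)\ge\kappa^m/6$. As $\|G\|^2\ge\mu(Z)4^{-wm}u(f)^2$, we conclude that
\[ |G_f(\zeta_i)|^2\le6(4^w/\kappa)^m\|G\|^2\qquad\text{for all }G\in W_J,\ f\in S_J,\ i\in J. \]

We finish with a classical argument of Grothendieck~\cite{Gro}. Let $G^{(1)},\dots,G^{(d)}$ be an orthonormal basis of $W_J$. Then $\sum_j|G^{(j)}_f(\zeta_i)|^2$ is the squared norm of the functional $G\mapsto G_f(\zeta_i)$, so it is at most $6(4^w/\kappa)^m$. Multiplying by $\mu(f)$ and summing over $f\in S_J$ and $i\in J$ gives $d\le6w(4^w/\kappa)^m$.
\end{proof}

There are at most $n/w$ clusters, so Lemmas~\ref{lem:degenerate} and~\ref{lem:short} prove Proposition~\ref{prop:few}.

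\section{Applications to List Recovery}\label{sec:lr}

\subsection{Generic Reed-Solomon Codes}

The use of entropy inequalities to bound list sizes follows~\cite{BCDZ2}.

\begin{lemma}\label{lem:lists}
Suppose that each of $N$ distinct messages has its symbol in the input list on at least $\delta n$ coordinates, where the lists have size at most $\ell$. Let $X$ be uniform on these messages. If $\Hbar(X)\ge(1-\eta)\log N$ and $0\le\eta<\delta$, then $N\le(e\ell/\delta)^{\delta/(\delta-\eta)}$.
\end{lemma}

\begin{proof}
Let $p_i$ be the probability that $X(\alpha_i)$ lies in the $i$th list, and let $p\ge\delta$ be the average of the $p_i$. The binary entropy of $p_i$ is at most $p_i\log(e/p_i)$, so
\[ H(X(\alpha_i))\le p_i\log(e\ell/p_i)+(1-p_i)\log N. \]
Averaging and using concavity gives $(p-\eta)\log N\le p\log(e\ell/p)$. Divide by $p$ and use $p\ge\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lowrate}]
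Suppose that an output list contains $N=\lfloor(e\ell/\delta)^{1+\eps}\rfloor+1$ messages. Since $\ell\ge4$, we have $n/k\ge1/c$ and $\log\log N=O_\delta(\log\log\ell)=O_\delta(cn/k)$. So for small $c$, Theorem~\ref{thm:entropyB} applies with $\eta=\delta\eps/2$ in place of $\eps$. Lemma~\ref{lem:lists} then gives $N\le(e\ell/\delta)^{1/(1-\eps/2)}\le(e\ell/\delta)^{1+\eps}$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:capacity}]
Note that $e\ell/\eps\le\ell^{2/\eps}$ for $\ell\ge4$. We consider two cases.

First suppose that $n\ge6\eps^{-2}\log(e\ell/\eps)$. Let $N=\lfloor(e\ell/\eps)^{2/\eps}\rfloor+1$, so that $\log N\le\eps n/2$. If an output list had $N$ messages, then by Corollary~\ref{cor:single} we could apply Lemma~\ref{lem:lists} with $\delta=R+\eps$ and $\eta=R+\eps/2$. This would give $N\le(e\ell/\eps)^{2/\eps}$. So the list size is at most $(e\ell/\eps)^{2/\eps}\le\ell^{4/\eps^2}$.

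Otherwise $2^n\le\ell^{12/\eps^3}$. Put $n'=\lceil(R+\eps)n\rceil$ and $N=\lfloor\ell^{(12/\eps)^3}\rfloor+1$. It suffices to show that, for each set of $n'$ coordinates, fewer than $N$ messages lie in the input lists on all of them. Suppose that $N$ messages do. Restrict the code to these coordinates, which gives a generic $[n',k]$-Reed-Solomon code. Its parameter $\eps'=1-k/n'$ satisfies $\eps'\ge\eps$ and $\eps'^2n'\ge\eps^2n$. Moreover,
\[ \log\bigl(\eps'^{-1}\log N\bigr)\le16\log(\eps^{-1}\log\ell)\le16c\eps\sqrt n. \]
So for small $c$, Theorem~\ref{thm:entropyA} applies to a uniform choice $X$ among the $N$ messages. It gives $\log\ell\ge\Hbar(X)\ge(\eps/12)^3\log N>\log\ell$, a contradiction.
\end{proof}

\subsection{Random Reed-Solomon Codes}

We pass to finite fields by the Schwartz-Zippel lemma, as in~\cite{BGM}.

\begin{proposition}\label{prop:finite}
Suppose that the generic $[n,k]$-Reed-Solomon code in some characteristic is $(\rho,\ell,N-1)$-list recoverable. Let $\F_q$ have that characteristic if it is positive, and characteristic greater than $(kN)!$ if it is zero. Choose $n$ evaluation points independently and uniformly from $\F_q$. With probability at least $1-(n^2+k^2N(\ell+1)^{nN})/q$, they are distinct and define a $(\rho,\ell,N-1)$-list recoverable code.
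\end{proposition}

\begin{proof}
A violation by distinct messages $f_1,\dots,f_N$ gives a table $\pi:[N]\times[n]\to[\ell]\cup\{*\}$ with at most $\rho n$ stars in each row. Its entries record the position of each symbol in its input list, or a star if the symbol is absent. The messages satisfy the linear equations $f_a(\alpha_i)=f_b(\alpha_i)$ for $\pi(a,i)=\pi(b,i)\ne*$.

Fix such a table. For generic $\alpha_i$, its system has no solution in distinct messages. A vector space over an infinite field is not a finite union of proper subspaces, so the system implies $f_a=f_b$ for some $a\ne b$. Take a nonzero minor of the system of the largest possible size. By Cramer's rule, the implication persists at every point where this minor is nonzero. The minor has degree at most $k^2N$. In characteristic zero its coefficients are integers of absolute value at most $(kN)!$, so in both cases it is a nonzero polynomial over $\F_q$. It vanishes with probability at most $k^2N/q$. Now take a union bound over all tables and all pairs of equal evaluation points.
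\end{proof}

\section{Lower Bounds}\label{sec:lower}

We use a version in several variables of the construction of Konyagin and {\L}aba~\cite{KL}. If $Y$ and $Y'$ are finite sets of messages, then $|Y+\lambda Y'|=|Y||Y'|$ for all but finitely many $\lambda\in\K$. We call such a set a \emph{direct sum} of $Y$ and $Y'$. In each coordinate, its number of symbols is at most the product of those of $Y$ and $Y'$.

\begin{lemma}\label{lem:box}
Let $k\ge2$, $M\ge1$ and $N$ be integers with $\log N\ge kM^{n+2}\log k$. In every characteristic, there are $N$ messages which take at most $N^{1/k+6/M}$ values at each $\alpha_i$.
\end{lemma}

\begin{proof}
Let $\Gamma=\{0,1,\dots,k^M-1\}$ if the characteristic is zero or greater than $k^M$. Otherwise let $\Gamma$ be the prime field. In both cases $2\le|\Gamma|\le k^M$, and sums of $k$ elements of $\Gamma$ take at most $|\Gamma|^{1+1/M}$ values.

Let $Y$ consist of all combinations, with coefficients in $\Gamma$, of the monomials $\alpha_1^{e_1}\cdots\alpha_n^{e_n}z^u$ with $0\le e_j<M$ and $0\le u<k$. Then $|Y|=|\Gamma|^{kM^n}\le N^{1/M}$. Setting $z=\alpha_i$ leaves $(M+k-1)M^{n-1}$ monomials, and each coefficient is a sum of at most $k$ elements of $\Gamma$. So $Y$ takes at most $|Y|^{(1+1/M)(1/k+1/M)}$ values at $\alpha_i$.

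The smallest direct sum of copies of $Y$ with at least $N$ elements has at most $N^{1+1/M}$ elements. Any $N$ of them will do, since $(1+1/M)^2(1/k+1/M)\le1/k+6/M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apply Lemma~\ref{lem:box} with $N=\lfloor\ell^{1/(1/k+6/M)}\rfloor$. This is at least $\ell$, because $1/k+6/M\le1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:plane}]
The exceptional slopes contain a transcendence basis of the field which they generate. For the upper bound, use these as evaluation points in Theorem~\ref{thm:entropyB}, with $k=2$ and with $X=a+bz$ for a uniform point $(a,b)\in P$.

For the lower bound, let $B=\lfloor1/(4\eps)\rfloor$ and $N_0=\lceil N^{1/B}\rceil$. Let $n_0$ be the largest integer with $2\cdot36^{n_0+2}\le\log N_0$, so $n_0=\Omega(\log\log N)$ for large $N$. Take $Bn_0$ algebraically independent real numbers, divided into $B$ blocks of size $n_0$. For each block, Lemma~\ref{lem:box} with $k=2$ and $M=36$ gives $N_0$ points whose projections along the slopes of that block have size at most $N_0^{2/3}$. Let $P$ consist of $N$ points from a direct sum of these $B$ sets. Along each of the $Bn_0$ slopes, the projection of $P$ has size at most
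\[ N_0^{B-1/3}\le N^{1-4\eps/3+o(1)}<N^{1-\eps}.\qedhere \]
\end{proof}

\end{document}
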